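# On Learning Generalized μ-Perceptron Decision Lists: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golea, Marchand and Hancock showed that AND/OR trees of nonoverlapping perceptrons, with binary weights and arbitrary thresholds, are PAC learnable under the uniform distribution. We give a short proof of this theorem. Two tests on pairs of variables determine the architecture, and both are analyzed by conditioning on the event that a variable is pivotal. One pass from the leaves to the root then fits the thresholds and accounts for all variables of small influence. The only outside result needed is Hoeffding's inequality. The algorithm outputs a network of the target class, uses only statistical estimates, and meets the original bounds on sample size and running time.

**Key Words:** Nonoverlapping Perceptrons, Read-Once Formulas, PAC Learning, Uniform Distribution, Influence, Statistical Queries.

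## 1 Introduction

A network is called nonoverlapping, or μ, when each input and each hidden unit is used only once. Under the uniform distribution, disjoint parts of such a network are independent. One may therefore hope to learn it, in the sense of Valiant (1984), from simple statistics of random examples.

Schapire (1994) did this for read-once formulas over AND, OR and NOT on product distributions. Golea, Marchand and Hancock (1996), hereafter GMH, allowed the leaves of the formula to be perceptrons with binary weights. They treated three classes in turn: μ-perceptron unions, μ-perceptron decision lists, and generalized μ-perceptron decision lists. The last class contains the other two, and its learnability under the uniform distribution (their Theorem 12) is their main result. Related work covers other μ-perceptron networks, but either uses membership queries (Hancock et al., 1994) or assumes constant depth (Marchand & Hadjifaradji, 1995). We know of no other proof of the GMH theorem.

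The original proof separates the perceptrons by means of Bahadur's estimates for binomial tails. It then recovers the tree one level at a time, using a three-part criterion whose verification occupies an appendix of cases. Two further subroutines divide each level among its gates. The proof given here needs none of these steps.

- One inequality decides whether two variables share a perceptron, at any depth. Its gap is the difference between $(t-1)/(p-1)$ and $(t-1)/p$, for a perceptron with $p$ inputs and threshold $t$.
- The tree is then obtained by repeatedly merging two leaves that look alike to all the other leaves.
- One induction fits the thresholds and bounds the total error due to the variables of small influence. For decision lists, GMH estimate only the cost of discarding a single perceptron; section 4.4 shows why more is needed.

Several ingredients are borrowed. Our statistics are rescalings of the influences and effects of GMH. The value $(t-1)/(p-1)$ is theirs, and lemma 2 is a form of their gate test, which has a precedent in Schapire (1994). Lemma 1 is the standard resampling argument for the Poincaré inequality (see O'Donnell, 2014). Merging twins is the classical way to decompose a cograph (Corneil et al., 1981), and the link with read-once formulas goes back to Gurvich (see Karchmer et al., 1993; Golumbic et al., 2006). Keeping one candidate for each rounded value is the device of the knapsack approximation scheme (Ibarra & Kim, 1975). Our contributions are the sibling test of lemma 3 and the analysis of threshold fitting in lemma 5. All five lemmas are proved below.

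## 2 Definitions

The input $\mathbf{x}=(x_1,\dots,x_n)$ is uniform on $\{0,1\}^n$. We write $P$ for probability and $E$ for expectation.

### Networks

A *perceptron* with binary weights outputs 1 when $\sum_i w_ix_i\ge\theta$, where $w_i\in\{-1,0,1\}$. Equivalently, it has $p$ literals ($x_i$ if $w_i=1$, and $1-x_i$ if $w_i=-1$) and outputs 1 when at least $t$ of them are true. We call $t\in\{0,\dots,p+1\}$ its *threshold*. The two extreme thresholds give the constant functions.

A *generalized μ-perceptron decision list*, or *network* for short, is a tree of AND and OR *gates* whose leaves are such perceptrons, on pairwise disjoint sets of variables. Its depth is unrestricted. We identify each node with the function it computes.

A nonconstant network is in *normal form* if every gate has two inputs and every perceptron has either $p=t=1$ or $1<t<p$. To reach this form, eliminate the constants, rewrite the perceptrons with $t=1$ or $t=p$ as gates over single literals, and split the large gates. A nonconstant target $f$ is always taken in normal form.

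The *parent* of a variable is the perceptron that reads it. Two variables with the same parent are *siblings*. Two variables with different parents, or two leaves, *meet* at the deepest gate above both. Each gate above $x_i$ has one input that does not contain $x_i$, and this input is an *uncle* of $x_i$. The *neutral* value of an input is 0 at an OR gate and 1 at an AND gate.

A *skeleton* is a network whose thresholds are left unspecified. Any choice of thresholds, including the extreme ones, gives an *instance* of the skeleton.

### Statistics

A variable is *pivotal* for a function $h$ at $\mathbf{x}$ if flipping it changes $h(\mathbf{x})$. Let $I_i(h)$ be the probability that $x_i$ is pivotal for $h$. The *influence* of $x_i$ is $I_i=I_i(f)$, and it is positive for every variable of the normal form. For such a variable and $k\ne i$, put

$$q_i(k)=P(x_k=1\mid x_i\text{ is pivotal for }f).$$

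The difference $f|_{x_i=1}-f|_{x_i=0}$ equals $w_i$ where $x_i$ is pivotal and 0 elsewhere. Hence

$$J_i\stackrel{\rm def}{=}E[2(2x_i-1)f]=w_iI_i,\qquad J_{ik}\stackrel{\rm def}{=}E[2(2x_i-1)x_kf]=J_i\,q_i(k).\tag{1}$$

Both expectations can be estimated from examples. A hat will denote an empirical estimate.

## 3 The PAC Learning Criterion

The learner is given $0<\epsilon,\delta<1$ and independent examples $(\mathbf{x},f(\mathbf{x}))$. It is told nothing about the architecture of $f$. In time polynomial in $n$, $1/\epsilon$ and $1/\delta$, it must return a hypothesis $h$ that satisfies $P(h\ne f)<\epsilon$ with probability at least $1-\delta$.

We use the inequality of Hoeffding (1963): the average of $m$ independent variables, each with values in an interval of length $\ell$, exceeds its mean by $\xi$ or more with probability at most $\exp(-2m\xi^2/\ell^2)$. The same bound holds for the lower tail.

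## 4 The Learning Algorithm

There are three steps.

1. Find the influential variables and their weights.
2. Build a skeleton on these variables (sections 4.2 and 4.3).
3. Fit its thresholds (section 4.4).

### 4.1 A Preliminary Lemma

Let $h$ be a monotone nonconstant boolean function with mean $a$. The covariance of $x_k$ and $h$ is $I_k(h)/4$, so

$$P(x_k=1\mid h=1)=\frac12+\frac{I_k(h)}{4a},\qquad P(x_k=1\mid h=0)=\frac12-\frac{I_k(h)}{4(1-a)}.\tag{2}$$

**Lemma 1** *Let $h$ be a boolean function.*

*(a) The variables of any set $K$ can be fixed so that the resulting function differs from $h$ with probability at most $\frac12\sum_{k\in K}I_k(h)$.*

*(b) If $h$ is monotone and nonconstant, then $\sum_k\,[P(x_k=1\mid h=1)-P(x_k=1\mid h=0)]\ge1$.*

**Proof:** Obtain $\mathbf{x}'$ from $\mathbf{x}$ by redrawing the variables of $K$ one at a time. Each intermediate point is uniform, so redrawing $x_k$ changes $h$ with probability $I_k(h)/2$. Thus

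$$P(h(\mathbf{x})\ne h(\mathbf{x}'))\le\tfrac12\sum_{k\in K}I_k(h).$$

Some choice of the new values does at least as well as the average, which gives (a). When $K$ contains all the variables, the inequality reads $4a(1-a)\le\sum_kI_k(h)$. By eq. 2, this is (b). □

### 4.2 Finding the Gate Types and the Siblings

In this section all the weights of $f$ are positive, and $x_i,x_j$ are distinct variables of its normal form. Everything rests on one observation:

> (∗) A variable is pivotal for $f$ if and only if exactly $t-1$ of its $p-1$ siblings equal 1 and all its uncles are neutral. These conditions involve disjoint sets of variables, so they are independent.

Here $p$ and $t$ belong to the parent of the variable. It follows that

$$q_i(k)=\begin{cases}(t-1)/(p-1)&\text{if $x_k$ is a sibling of $x_i$,}\\ P(x_k=1\mid z\text{ is neutral})&\text{if $x_k$ lies in an uncle $z$ of $x_i$.}\end{cases}\tag{3}$$

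Complementing all the inputs and the output exchanges AND with OR, replaces $t$ by $p+1-t$ and $q_i(k)$ by $1-q_i(k)$, and preserves influences. By this duality, the next two proofs need only treat variables that meet at an OR.

**Lemma 2** *If $x_i$ and $x_j$ meet at an OR, then $q_j(i)\le\frac12-\frac14I_i$. If they meet at an AND, then $q_j(i)\ge\frac12+\frac14I_i$.*

**Proof:** Let $v$ be the input of the OR that contains $x_i$. It is an uncle of $x_j$, so $q_j(i)=P(x_i=1\mid v=0)$. Now use eq. 2 and $I_i(v)\ge I_i$. □

To recognize siblings, we compare the vectors $q_i$ and $q_j$. For a parameter $\gamma>0$, put

$$d(i,j)=\sum_{k\ne i,j}|q_i(k)-q_j(k)|,\qquad S(i,j)=\min\{\gamma,\ q_j(i),\ 1-q_j(i)\}-d(i,j).$$

The *margin* of a perceptron with $1<t<p$ is

$$\frac{\min\{t-1,\ p-t\}}{p(p-1)}.$$

A single literal is given margin 1. Every margin is at least $1/p^2$, so $\gamma=1/n^2$ is always allowed in the next lemma.

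**Lemma 3** *Let $\gamma$ be at most the margin of the parent of $x_i$. Then $S(i,j)=\gamma$ if $x_i$ and $x_j$ are siblings, and $S(i,j)\le0$ otherwise.*

**Proof:** Exchanging two siblings leaves $f$ unchanged, so for siblings $d(i,j)=0$. Eq. 3 then gives $S(i,j)=\gamma$.

Suppose now that $x_i$ and $x_j$ meet at an OR. Let $v$ be its input containing $x_i$, and let $g$ be the parent of $x_i$, with $p$ inputs and threshold $t$. By eq. 3, $q_j(k)=P(x_k=1\mid v=0)$ for every $x_k$ in $v$.

For each uncle $z$ of $x_i$ inside $v$, let $\lambda_z=P(z\text{ is not neutral}\mid v=0)$. The variables of $z$ affect $v$ only through the value of $z$. Hence, for $x_k$ in $z$,

$$q_j(k)=(1-\lambda_z)\,P(x_k=1\mid z\text{ is neutral})+\lambda_z\,P(x_k=1\mid z\text{ is not neutral}).$$

The first conditional probability is $q_i(k)$. By lemma 1(b), the variables of $z$ therefore contribute at least $\lambda_z$ to $d(i,j)$. Together, these uncles contribute at least $\lambda=\sum_z\lambda_z$.

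When all these uncles are neutral, $v$ equals $g$. So $P(g=1\mid v=0)\le\lambda$. When $g=0$, at most $t-1$ inputs of $g$ equal 1. By symmetry among the $p$ inputs,

$$q_j(k)\le\frac{t-1}{p}+\lambda\qquad\text{for every input $x_k$ of $g$.}$$

If $p=t=1$, this says $q_j(i)\le\lambda\le d(i,j)$. Otherwise $x_i$ has a sibling, and adding its contribution to that of the uncles gives

$$d(i,j)\ \ge\ \lambda+\left(\frac{t-1}{p-1}-\frac{t-1}{p}-\lambda\right)=\frac{t-1}{p(p-1)}\ \ge\ \gamma.$$

In both cases $S(i,j)\le0$. □

### 4.3 Building the Skeleton

**Lemma 4** *Let $H$ be a nonempty set of variables of $f$. Suppose we know their weights, which pairs of them are siblings, and the type of gate at which each other pair meets. In time $O(n^4)$ we can build a skeleton on $H$ whose instances include every function obtained from $f$ by fixing the variables outside $H$.*

**Proof:** Erase from $f$ each maximal subtree with no variable in $H$, and bypass the gates left with one input. What remains is a read-once AND/OR formula $F(y_1,\dots,y_r)$, with one leaf for each class of siblings in $H$. We know the table that lists the type of gate at which any two of its leaves meet.

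Fixing the variables outside $H$ shifts the thresholds of the surviving perceptrons and makes each erased subtree constant. If that constant is neutral, bypassing its gate is correct. If not, the gate is itself constant, and we get the same effect by giving this constant value to all surviving perceptrons below the gate. (Where such gates are nested, the highest one decides.) So the restricted function is $F$ applied to perceptrons on the sibling classes, with the known weights and suitable thresholds.

It remains to build from the table a formula equivalent to $F$. If $r=1$ there is nothing to do. Call two leaves *twins* if every other leaf meets both at the same type of gate. Twins exist: take the two inputs of a deepest gate.

Let $y_a,y_b$ be any twins, meeting at a gate of type $\circ$. Consider another gate on the path between them, say above $y_a$. A leaf of its off-path input meets $y_a$ at this gate, and meets $y_b$ at the gate of type $\circ$. Hence every gate on the path has type $\circ$. By associativity and commutativity, we can regroup these gates so that $y_a\circ y_b$ is a subformula, without changing the function or the table.

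Treat this subformula as one leaf, which inherits the row of $y_a$, and repeat. There are fewer than $n$ rounds, and each takes time $O(n^3)$. □

### 4.4 Fitting the Thresholds

One cannot simply erase the variables of small influence and keep the remaining perceptrons as they are. Let $f=x_1\wedge(x_2\vee T)$, where $T$ is an OR of $k$ disjoint ANDs of two variables. Then $I_2=\frac12(3/4)^k$, and each variable of $T$ has influence $I_2/3$. A cutoff between these two values leaves $x_1\wedge x_2$, whose error is nearly $1/4$. The right choice is to make the leaf $x_2$ constant. The following procedure makes such choices automatically.

Fix $0<\eta<1$ and put $\tau=\eta/n$. The procedure receives a skeleton with two-input gates. It has access to an estimate $\hat e(h)$ of $P(h\ne f)$ for each instance $h$ of each subtree. It builds a list of instances at every node, starting from the leaves.

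**Fit:**

1. At a leaf, list the perceptrons given by all possible thresholds.
2. At a gate of type $\circ$, form all candidates $h=h_1\circ h_2$, with $h_1$ and $h_2$ taken from the lists of its two inputs. Group them by the integer $\lfloor E[h]/\tau\rfloor$. From each group, keep one with the least $\hat e$.
3. Return a member of the root's list with the least $\hat e$.

The means $E[h]$ are computed exactly, by binomial sums at the leaves and by independence at the gates. Each list has $O(1/\tau)$ members, so $O(n/\tau^2)$ candidates are examined in all.

**Lemma 5** *Suppose that some instance $f^*$ of the skeleton has $P(f^*\ne f)\le\eta$, and that each estimate $\hat e(h)$ is accurate to within $\eta$. Then the output of Fit has error less than $5n\eta$.*

**Proof:** Let $f_u$ be the function computed at node $u$ of $f^*$. Once the variables outside $u$ are drawn, the output of $f^*$ either copies node $u$, or is 0 whatever the value of $u$, or is 1 whatever the value of $u$. Call the probabilities of these three cases $\pi_u$, $a_u$ and $b_u$. For a function $h$ of the variables of $u$, define $L_u(h)=\pi_uP(h\ne f_u)$. By independence,

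$$P(h\ne f^*)=L_u(h)+a_uE[h]+b_u(1-E[h]).\tag{4}$$

Thus candidates with equal means can be compared for their loss $L_u$ without ever observing $f_u$.

We claim that if the subtree at $u$ has $s$ gates, then the list at $u$ contains an $h$ with

$$|E[h]-E[f_u]|\le s\tau\qquad\text{and}\qquad L_u(h)\le5s\eta.\tag{5}$$

At a leaf, take $h=f_u$. For the inductive step, let $u$ be an AND with inputs $v$ and $z$; the case of an OR is dual. Then $\pi_v=\pi_uE[f_z]$ and $\pi_z=\pi_uE[f_v]$.

Let $h_v$ and $h_z$ satisfy eq. 5 at $v$ and $z$, and consider the candidate $h=h_v\wedge h_z$. Means multiply, so $|E[h]-E[f_u]|\le(s-1)\tau$. Replacing one input at a time gives

$$P(h\ne f_u)\le E[f_z]\,P(h_v\ne f_v)+E[h_v]\,P(h_z\ne f_z).$$

Multiply by $\pi_u$ and use $E[h_v]\le E[f_v]+(s-1)\tau$ to get

$$L_u(h)\le L_v(h_v)+L_z(h_z)+(s-1)\tau\le5(s-1)\eta+(s-1)\tau.$$

Let $h'$ be the candidate kept from the group of $h$. Its mean is within $\tau$ of $E[h]$, so it satisfies the first half of eq. 5. Each estimate $\hat e$ is within $2\eta$ of the error with respect to $f^*$, so $P(h'\ne f^*)\le P(h\ne f^*)+4\eta$. By eq. 4 and $s\tau\le\eta$,

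$$L_u(h')\le L_u(h)+4\eta+\tau\le5(s-1)\eta+4\eta+s\tau\le5s\eta.$$

This proves the claim.

At the root, $\pi_u=1$ and $s\le n-1$. So the root's list contains a function with error at most $5(n-1)\eta+\eta$ with respect to $f$. The final selection adds at most $2\eta$. □

### 4.5 Learning Generalized μ-Perceptron Decision Lists

Set

$$\eta=\frac{\epsilon}{5n},\qquad\tau=\frac{\eta}{n},\qquad\gamma=\frac{\eta}{150}.$$

**Learn:**

1. Estimate all $J_i$ and $J_{ik}$ to within $\tau^2/2000$. Let $H$ consist of the variables with $|\hat J_i|\ge3\tau/2$. For each of them, take the sign of $\hat J_i$ as its weight and put $\hat q_i(k)=\hat J_{ik}/\hat J_i$. Replace $\hat q_i(k)$ by $1-\hat q_i(k)$ whenever $x_k\in H$ has weight $-1$.
2. Declare $x_i,x_j\in H$ siblings if $\hat S(i,j)>\gamma/2$. Otherwise, declare that they meet at an AND if $\hat q_j(i)>1/2$, and at an OR if not. Build the skeleton of lemma 4.
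3. Draw a fresh sample and run Fit, with $\hat e$ the empirical error on this sample.

If $H$ is empty, the skeleton is a single leaf with no inputs, whose instances are the two constants. If bad estimates make step 2 impossible, the algorithm returns 0.

**Theorem 6** *Generalized μ-perceptron decision lists with binary weights and arbitrary thresholds are PAC learnable under the uniform distribution, with hypotheses from the same class. It suffices to use $m=O\big((n^8/\epsilon^4)\ln(2n/\delta)\big)$ examples and time $O(mn^2)$.*

**Proof:** By Hoeffding's inequality, $O(\tau^{-4}\ln(2n/\delta))$ examples give all the estimates of step 1 with probability at least $1-\delta/2$. This is the stated sample size. Assume that these estimates are accurate.

*Step 1.* By eq. 1, every variable in $H$ has $I_i\ge\tau$ and receives its true weight. Every other variable has $I_i\le2\tau$. By lemma 1(a), some way of fixing the variables outside $H$ gives a function $f^*$ with $P(f^*\ne f)\le n\tau=\eta$. For $x_i\in H$,

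$$\left|\frac{\hat J_{ik}}{\hat J_i}-q_i(k)\right|=\frac{|\hat J_{ik}-q_i(k)\hat J_i|}{|\hat J_i|}\le\frac{\tau}{1000}.$$

Negating $x_k$ replaces each $q_i(k)$ by $1-q_i(k)$ and leaves every $d(i,j)$ unchanged. The weights outside $H$ therefore play no part in step 2, and we may apply section 4.2 as if all weights were positive.

*Step 2.* We first check that the parent of any $x_i\in H$ has margin at least $\gamma$. (This check serves only to match the sample size of GMH. The trivial bound $1/n^2$ would already give a polynomial.)

If $p=1$, or if $(t-1)/(p-1)$ lies in $[1/4,3/4]$, the margin is at least $1/(4n)\ge\gamma$. Otherwise (∗) and Hoeffding's inequality give $\eta^2\le\tau\le I_i\le e^{-(p-1)/8}$. The function $p^2e^{-(p-1)/16}$ has its maximum at $p=32$, where it is below 150. So the margin is at least $p^{-2}\ge e^{-(p-1)/16}/150\ge\gamma$.

The error in $\hat S(i,j)$ is at most $2n\tau/1000<\gamma/2$, so by lemma 3 the siblings are found correctly. The error in $\hat q_j(i)$ is less than $I_i/4$, so by lemma 2 the gate types are also correct. By lemma 4, $f^*$ is an instance of the skeleton. This also holds when $H$ is empty, since $f^*$ is then constant.

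*Step 3.* A leaf with $p\ge1$ inputs has $p+2\le3^p$ thresholds. The subtrees of the skeleton thus have at most $2n3^n$ instances in all. By Hoeffding's inequality, $m'=O(\eta^{-2}(n+\ln(1/\delta)))$ fresh examples estimate all their errors to within $\eta$, with probability at least $1-\delta/2$. By lemma 5, the output then has error less than $5n\eta=\epsilon$. It is an instance of a skeleton, and hence a network.

Finally, $m'=O(m)$. Step 1 takes time $O(mn^2)$ and step 2 takes time $O(n^4)$. Step 3 evaluates $O(n/\tau^2)$ candidates of size $O(n)$ on $m'$ examples, which takes time $O(n^2m'/\tau^2)=O(mn)$. □

## 5 Conclusion and Open Problems

Theorem 6 includes the learnability of μ-perceptron unions and μ-perceptron decision lists, so these classes need no separate argument.

The tolerance to noise noted by GMH is also retained. Examples are used only to estimate polynomially many expectations of bounded, efficiently computable functions, to inverse polynomial accuracy. The learner is thus a statistical query algorithm. By the theorem of Kearns (1993), such an algorithm can be simulated when labels are flipped independently at a rate of at most $\nu<1/2$, in time that is also polynomial in $1/(1-2\nu)$.

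The argument does not address two extensions proposed by GMH. For general product distributions, one would need a substitute for the symmetry between siblings in lemma 3. For networks with perceptrons at all internal nodes, the uncles of a pivotal variable no longer have forced values, and observation (∗) would have to be replaced. It would be interesting to know whether either extension has an equally short treatment.
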